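# The Price of Fixed Phases in Sinusoidal Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge of a sinusoidal Kolmogorov-Arnold network carries a sum of $N$ sinusoids whose amplitudes and frequencies are learned and whose phases are fixed. Gleyzer, Nguyen, Ramakrishnan and Reinhardt [1] studied the density of these sums for linearly spaced phases and frequencies in $[0,2\pi]$. We ask how much is lost by fixing the phases, which removes a third of the parameters.

Very little is lost if the phases are distinct. For any distinct phases in $(0,\pi/2)$, almost every list of $2N$ Taylor coefficients or midpoint samples is matched by $N$ real sinusoids, because the number of complex solutions is odd. With bounded frequencies, the sums reproduce exactly the polynomials of degree at most $2N-1-\mu$, where $\mu$ is the largest multiplicity of a phase. This yields sharp convergence rates. For linearly spaced phases, the worst relative $L^2$ error in imitating a sum with free phases tends to $1$, $1/\sqrt2$ or $0$, according as the bandwidth is below, equal to or above $2\pi$. We also determine which tuples of polynomials can be reproduced by edges that share their frequencies and phases.

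## 1 Introduction

The fitting of data by a few exponentials with unknown exponents goes back to Prony in 1795. In the algebraic form studied by Sylvester, it asks for a solution of
$$\sum_{k=1}^N A_k\omega_k^{\,l}=y_l,\qquad 0\le l\le 2N-1. \tag{1}$$
Over the complex numbers this system is generically solvable, so free exponents double the number of conditions that $N$ terms can satisfy. Chunaev and Danchenko [2] used this for interpolation by sums $\sum A_kh(\omega_kx)$ with complex parameters. Over the reals the doubling fails: an open set of data requires at least $2N-1$ terms [3, 4].

In neural network theory, small weights are the standard means of producing polynomials, and the classical argument obtains degree $N-1$ from $N$ neurons [5]. Yarotsky [6] described all uniform limits of sums of $N$ sinusoids with free amplitudes, frequencies and phases. With these $3N$ parameters, the polynomial limits are exactly those of degree at most $2N-1$.

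Kolmogorov-Arnold networks [7] place a learnable function of one variable on each edge. In the SineKAN model [8] that function is
$$u(x)=\sum_{k=1}^N A_k\sin(\omega_kx+\varphi_k), \tag{2}$$
and the phases $\varphi_k$ are not learned. Gleyzer et al. [1] took $\omega_k\in[0,2\pi]$ and, in our indexing, the *linearly spaced phases* $\varphi_k=(k-1)\alpha/N$ with $0<\alpha\le\pi/2$. Their argument matches $N$ Taylor coefficients by solving for the amplitudes. Equal phases would do as well, so it does not show what the spacing of the phases or the learning of the frequencies contributes.

We therefore ask whether (2) behaves like a linear space of dimension $N$ or like the family with free phases. We know of no earlier treatment of this question. Table 1 places some of our answers beside the earlier results.

| Model | Learned parameters | Polynomial degree reached |
|---|---|---|
| Small prescribed frequencies [5], cf. [1, Lemma 4] | $N$ | $N-1$ |
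| Free phases [6] | $3N$ | $2N-1$ |
| Fixed distinct phases (Theorem 2) | $2N$ | $2N-2$ |
| Fixed phases of largest multiplicity $\mu$ (Theorem 2) | $2N$ | $2N-1-\mu$ |
| $m\ge2$ edges with shared frequencies (Theorem 4) | $(m+1)N$ | $N-1$ on all edges at once |

*Table 1: Polynomials obtained as limits of $N$-term sums. The fixed phases lie in $(0,\pi/2)$.*

Section 2 proves the interpolation theorem. Section 3 treats bounded frequencies and convergence rates, and Section 4 shows that the bandwidth $2\pi$ is critical. Section 5 passes from one edge to a layer. Section 6 discusses the scope of the results.

Throughout, $\mathcal P_d$ is the space of real polynomials of degree at most $d$, with $\mathcal P_{-1}=\{0\}$, and $D=d/dx$. We write $\mathcal S(\varphi,\Omega)$ for the set of sums (2) with real amplitudes and $\omega_k\in[0,\Omega]$, where $\Omega>0$. Norms are taken on $[0,1]$. Constants $C$, and those in $O(\cdot)$, depend only on $\Omega$.

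## 2 Sinusoidal Interpolation Theorem

If all phases equal $\varphi\in(0,\pi/2)$, then $u^{(l)}(0)=\sin(\varphi+l\pi/2)\sum A_k\omega_k^l$. Prescribing $2N$ derivatives is then system (1), which often has no real solution. Distinct phases remove this obstruction.

**Theorem 1.** *Let $\varphi_1,\dots,\varphi_N\in(0,\pi/2)$ be distinct. For every $y\in\mathbb R^{2N}$ outside a proper algebraic subset, each of the systems*
$$\text{(a)}\quad u^{(l)}(0)=y_l,\qquad\qquad \text{(b)}\quad u\Big(\frac{2l+1}{4N}\Big)=y_l\qquad\qquad(0\le l\le 2N-1)$$
*has a solution (2) with real amplitudes and real frequencies. In (b) one can take $|\omega_k|<2\pi N$. The number of complex solutions of (a) is*
$$\sum_{j=0}^N(-1)^{N-j}\binom Nj2^jj!\;=\;1,\ 5,\ 29,\ 233,\ \dots\qquad(N=1,2,3,4,\dots).$$

These numbers count the signed permutations without fixed points, known as derangements of type B. No further derivative can be prescribed generically, since there are only $2N$ parameters.

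Both parts follow from one lemma. It uses the multihomogeneous Bézout theorem [9]: if $N$ forms on $(\mathbb P^1)^N$, the $k$th of degree $d_{kj}$ in the $j$th variable, have only simple common zeros, then the number of these zeros is the coefficient of $h_1\cdots h_N$ in $\prod_k\sum_jd_{kj}h_j$. Ordinary derangements arise from the same formula in the count of Nash equilibria [10].

**Lemma 1.** *Let $Z$ be a real rational function of degree $2$, and let $r_1,\dots,r_N$ be real rational functions of degree $\delta\ge1$. Suppose that for $j\ne k$ only finitely many pairs $(s,t)$ satisfy $Z(s)=Z(t)$ and $r_j(s)=r_k(t)$. Let $\mathcal E,\mathcal O$ be linear functionals on the complex polynomials of degree less than $N$. For $(\mathcal E,\mathcal O)$ outside a proper algebraic subset, the system*
$$\mathcal E(g)=\sum_{k=1}^NB_k\,g(Z(t_k)),\qquad \mathcal O(g)=\sum_{k=1}^NB_k\,r_k(t_k)\,g(Z(t_k))\qquad(\deg g<N) \tag{3}$$
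*has exactly $\sum_j\binom Nj(\delta-2)^{N-j}2^jj!$ solutions $(B,t)\in\mathbb C^{2N}$ in which no $t_k$ is a pole of $Z$ or $r_k$. If $\delta$ is odd and $\mathcal E,\mathcal O$ are real, at least one solution is real.*

*Proof.* Write $Z=Z_1/Z_0$ and $r_k=r_{k1}/r_{k0}$ as quotients of coprime binary forms. For $t\in(\mathbb P^1)^N$ put
$$\ell_k(z)=\prod_{j\ne k}\big(Z_0(t_j)z-Z_1(t_j)\big),\qquad F_k=r_{k1}(t_k)\,\mathcal E(\ell_k)-r_{k0}(t_k)\,\mathcal O(\ell_k).$$
The form $F_k$ has degree $\delta$ in $t_k$ and degree $2$ in each other variable. Taking $g=\ell_k$ shows that every solution of (3) satisfies $F_1=\dots=F_N=0$.

We first exclude degenerate zeros. Given $t$, group the indices into blocks according to the value of $Z(t_k)\in\mathbb P^1$. Call a block:

- *split* if the values $r_k(t_k)$ on it are not all equal;
- *ordinary* if it is a singleton $\{k\}$ and $t_k$, $Z(t_k)$, $r_k(t_k)$ are finite;
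- *special* otherwise.

Let $n_2,n_0,n_1$ be the respective numbers of blocks. By hypothesis, the coordinates in a special block have finitely many possible values. Since $Z$ is finite-to-one, the points $t$ with a given pattern of blocks form a constructible set of dimension at most $n_0+n_2$.

Within a block, the polynomials $\ell_k$ are proportional. Representatives of different blocks are linearly independent. Indeed, as a binary form of degree $N-1$, the polynomial $\ell_k$ vanishes at $Z(t_k)$ to lower order than all the other representatives. The equations $F_k=0$ therefore impose $n_0+n_1+2n_2$ independent linear conditions on $(\mathcal E,\mathcal O)\in\mathbb C^{2N}$. The triples $(t,\mathcal E,\mathcal O)$ that solve them and have the given pattern thus form a set of dimension at most $2N-n_1-n_2$. Hence, for generic data, every zero has only ordinary blocks.

At such a zero the values $Z(t_k)$ are distinct, so the $\ell_k$ form a basis. Then (3) holds for exactly one $B$, namely $B_k=\mathcal E(\ell_k)/\ell_k(Z(t_k))$.

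Where all blocks are ordinary, the $F_k$ are independent linear forms in the data, so they cut out a smooth variety of dimension $2N$. By the algebraic form of Sard's theorem, generic data are regular values of its projection to $\mathbb C^{2N}$. For such data all zeros are simple. Their number is the coefficient of $h_1\cdots h_N$ in
$$\prod_{k=1}^N\Big((\delta-2)h_k+2\sum_{j=1}^Nh_j\Big),$$
which is the stated sum. It is congruent to $\delta^N$ modulo $2$. For real data, complex conjugation is an involution of the solution set, and an involution of a set of odd size has a fixed point. ∎

*Proof of Theorem 1.* For (a), put $\mathcal E(z^l)=y_{2l}$ and $\mathcal O(z^l)=y_{2l+1}$. The system becomes (3) with
$$t_k=\omega_k,\qquad Z(t)=-t^2,\qquad r_k(t)=t\cot\varphi_k,\qquad B_k=A_k\sin\varphi_k.$$
Here $Z(s)=Z(t)$ means $s=\pm t$, and $\cot\varphi_j\ne\pm\cot\varphi_k$ for $j\ne k$. So Lemma 1 applies with $\delta=1$.

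For (b), write the nodes as $x_l^\pm=\frac12\pm\frac{2l+1}{4N}$, $0\le l<N$, and put $\theta_k=\omega_k/(2N)$. Then
$$\frac{u(x_l^+)+u(x_l^-)}2=\sum_kA_k\sin(N\theta_k+\varphi_k)\cos\frac{\theta_k}2\;V_l(\cos\theta_k),$$
$$\frac{u(x_l^+)-u(x_l^-)}2=\sum_kA_k\cos(N\theta_k+\varphi_k)\sin\frac{\theta_k}2\;W_l(\cos\theta_k),$$
where
$$V_l(\cos\theta)=\frac{\cos(l+\frac12)\theta}{\cos(\theta/2)},\qquad W_l(\cos\theta)=\frac{\sin(l+\frac12)\theta}{\sin(\theta/2)}$$
are polynomials of exact degree $l$. Let $\mathcal E(V_l)$ and $\mathcal O(W_l)$ be the prescribed half-sums and half-differences. In the variable $t=\tan(\theta/2)$ we obtain (3) with
$$Z=\frac{1-t^2}{1+t^2},\qquad r_k=t\cot(N\theta+\varphi_k),\qquad B_k=A_k\sin(N\theta_k+\varphi_k)\cos\frac{\theta_k}2.$$

The cotangent is a Möbius function of $e^{2\mathrm iN\theta}=\big(\frac{1+\mathrm it}{1-\mathrm it}\big)^{2N}$, so it has degree $2N$ in $t$. At $t=0$ and $t=\infty$ it takes the finite nonzero value $\cot\varphi_k$. Hence $r_k$ has the odd degree $2N+1$. Moreover $r_j(\pm t)=t\cot(N\theta\pm\varphi_j)$ is not identically equal to $r_k(t)$ for $j\ne k$.

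Lemma 1 gives a real solution, and we take $\theta_k=2\arctan t_k\in(-\pi,\pi)$. Since $t_k$ is not a pole of $r_k$, we have $\sin(N\theta_k+\varphi_k)\ne0$. Thus $A_k$ can be recovered from $B_k$. ∎

## 3 Sharp Approximation Theorem for Bounded Frequencies

We now confine the frequencies to $[0,\Omega]$. Let $E_n(f)$ be the uniform distance from $f$ to $\mathcal P_n$, and let $\sigma_N(f)$ be its uniform distance to $\mathcal S(\varphi,\Omega)$.

**Theorem 2.** *Let $\varphi_1,\dots,\varphi_N\in(0,\pi/2)$. Let a most frequent phase $\varphi_*$ occur $\mu$ times, and put $d=2N-1-\mu$.*

*(a) A polynomial belongs to the uniform closure of $\mathcal S(\varphi,\Omega)$ if and only if its degree is at most $d$.*

*(b) Suppose that $\tau=\min(\sin\varphi_*,\cos\varphi_*)\ge e^{-N}$ and $N\ge N_0(\Omega)$. Then for $f\in C[0,1]$ and $0\le j\le2N$,*
$$E_{d+j}(f)-C^NN^{-j}\|f\|_\infty\;\le\;\sigma_N(f)\;\le\;E_d(f). \tag{4}$$

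We need one lemma to construct the approximants and one to restrict them. We also use the space
$$K_\omega=\ker\prod_{k=1}^N(D^2+\omega_k^2),$$
which has dimension $2N$ and contains every sum (2) with frequency vector $\omega$. Its basis dual to the initial values $u(0),\dots,u^{(2N-1)}(0)$ depends continuously on $\omega$, even where frequencies coincide. Consequently, if $\omega^{(n)}$ converges and $u_n\in K_{\omega^{(n)}}$ converges uniformly on $[0,1]$, then $u_n$ converges locally uniformly on $\mathbb C$, with all derivatives.

**Lemma 2.** *Every polynomial $p$ of exact degree $d$ is a locally uniform limit on $\mathbb C$ of sums (2) whose frequencies are positive, distinct and tend to zero.*

*Proof.* Let $q$ be the monic multiple of $\sum_{j=0}^\mu(-1)^{\lfloor j/2\rfloor}\Lambda^{-j^2}s^j$, where $\Lambda$ is large. Up to a nonzero factor, the polynomial $g_k(t)=\operatorname{Im}\big(e^{-\mathrm i\varphi_k}q(\mathrm it)\big)$ equals
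$$\cos\varphi_k\sum_{j\text{ odd}}\Lambda^{-j^2}t^j-\sin\varphi_k\sum_{j\text{ even}}\Lambda^{-j^2}t^j.$$
At $t=\Lambda^{2j}$, the monomial $\Lambda^{-j^2}t^j$ exceeds every other by a factor of at least $\Lambda$. For large $\Lambda$, each $g_k$ therefore alternates in sign at these $\mu+1$ points and has $\mu$ simple positive zeros.

Choose a zero $t_k$ of $g_k$ for each $k$, using different zeros for indices with the same phase. Zeros belonging to different phases are also different, because $q(\mathrm it)\ne0$ for $t>0$.

Put $R(s)=\sum_{l=0}^dp^{(l)}(0)s^{d-l}$, so that $R(0)\ne0$, and let
$$Q_\epsilon(s)=\epsilon^\mu q(s/\epsilon)R(s).$$
As $\epsilon\to0$, the real polynomial $\epsilon^{-\mu}\operatorname{Im}\big(e^{-\mathrm i\varphi_k}Q_\epsilon(\mathrm i\epsilon t)\big)$ tends to $R(0)g_k(t)$. So it has a real zero $t_k(\epsilon)\to t_k$. For small $\epsilon>0$, the frequencies $\omega_k=\epsilon t_k(\epsilon)$ are positive and distinct, and $Q_\epsilon(\mathrm i\omega_k)\in e^{\mathrm i\varphi_k}\mathbb R$. By the residue theorem,
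$$u_\epsilon(x):=\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{e^{sx}Q_\epsilon(s)}{\prod_k(s^2+\omega_k^2)}\,ds=\sum_{k=1}^N\frac{\operatorname{Im}\big(Q_\epsilon(\mathrm i\omega_k)e^{\mathrm i\omega_kx}\big)}{\omega_k\prod_{j\ne k}(\omega_j^2-\omega_k^2)}.$$
This is a sum (2) with the prescribed phases. On the unit circle, the integrand tends to $e^{sx}\sum_lp^{(l)}(0)s^{-l-1}$. Hence $u_\epsilon\to p$. ∎

For distinct phases, the construction makes $\omega_k$ asymptotically proportional to $\tan\varphi_k$.

**Lemma 3.** *Let $u\in\mathcal S(\varphi,\Omega)$ and $y_l=u^{(l)}(0)/\sin(\varphi_*+l\pi/2)$. Then $y_l=\sum_{i=0}^dc_i\lambda_i^l$ for all $l\ge0$, with real $c_i$ and $\lambda_i\in[-\Omega,\Omega]$. Moreover,*
$$|u^{(l)}(0)|\le\tau^{-1}(1+2\Omega)^lM,\qquad M=\max_{i\le d}|u^{(i)}(0)|. \tag{5}$$

*Proof.* The $k$th term of $u$ contributes
$$A_k\omega_k^l\,\frac{\sin(\varphi_k+l\pi/2)}{\sin(\varphi_*+l\pi/2)}$$
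to $y_l$. The quotient is $1$ if $\varphi_k=\varphi_*$. Otherwise it has period $2$ in $l$, and the contribution is a combination of $\omega_k^l$ and $(-\omega_k)^l$. This gives $\mu+2(N-\mu)=d+1$ geometric sequences.

Interpolate $z^l$ at $\lambda_0,\dots,\lambda_d$ in Newton's form. The $i$th divided difference is at most $\binom li\Omega^{l-i}$ in modulus. The coefficients of the $i$th Newton polynomial have absolute sum at most $(1+\Omega)^i$. The coefficients of the interpolant therefore have absolute sum at most $(1+2\Omega)^l$. Thus $|y_l|\le(1+2\Omega)^l\max_{i\le d}|y_i|$, which gives (5). ∎

*Proof of Theorem 2.* Polynomials of exact degree $d$ are dense in $\mathcal P_d$. So Lemma 2 gives sufficiency in (a) and the upper bound in (4).

Conversely, let $u_n\in\mathcal S(\varphi,\Omega)$ tend to a polynomial $p$. Pass to a subsequence along which the frequencies converge. By Lemma 3, the power series
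$$\prod_{i=0}^d(1-\lambda_iz)\cdot\sum_{l\ge0}y_lz^l$$
associated with $u_n$ is a polynomial of degree at most $d$. This property passes to the limit. In the limit the second factor is a polynomial of degree $\deg p$, so $\deg p\le d$.

For the lower bound in (4), let $T_n$ be the Taylor polynomial of degree $n$ of $u\in\mathcal S(\varphi,\Omega)$ at $0$. By (5),
$$\|u-T_n\|_\infty\le \frac{C^NM}{(n+1)!}\qquad(n\le4N). \tag{6}$$
By Bernstein's growth inequality [11], a polynomial of degree $n$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^n\le6^n$ on the unit disc. The same bound then holds for its coefficients. Applying this to $T_{4N}$ gives
$$M\le d!\,6^{4N}\Big(\|u\|_\infty+\frac{C^NM}{(4N+1)!}\Big).$$
Since $d<2N$, it follows that $M\le2\cdot6^{4N}d!\,\|u\|_\infty$ for large $N$. Since $d+1\ge N$, (6) now yields
$$E_{d+j}(u)\le C^NN^{-j}\|u\|_\infty.$$
Finally, $E_{d+j}(f)\le\|f-u\|_\infty+E_{d+j}(u)$, and only sums with $\|u\|_\infty\le2\|f\|_\infty$ matter in the definition of $\sigma_N(f)$. ∎

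Inequality (4) transfers sharp results from polynomials. We recall two theorems of Bernstein [11, 12]. If the largest Bernstein ellipse of $[0,1]$ in which $f$ is analytic has parameter $\rho\in(1,\infty)$, then $\limsup E_n(f)^{1/n}=1/\rho$. Also, $nE_n(|x-\frac12|)\to\beta/2$, where $\beta\approx0.2802$.

Suppose that $\mu/N\to\xi$ and $\tau\ge e^{-N}$. For $j=\lceil\epsilon N\rceil$, the subtracted term in (4) decays faster than any geometric sequence. Using the monotonicity of $E_n$ and letting $\epsilon\to0$, we obtain
$$\limsup_{N\to\infty}\sigma_N(f)^{1/N}=\rho^{-(2-\xi)},\qquad \lim_{N\to\infty}N\sigma_N\big(|x-\tfrac12|\big)=\frac{\beta}{4-2\xi}. \tag{7}$$
Thus distinct phases give twice the exponent that equal phases give.

For linearly spaced phases, discarding the zero phase gives $\sigma_N(f)\le E_{2N-4}(f)$ for $N\ge2$. The lower bound needs only $\varphi_*\in(0,\pi/2)$, and we may take $\varphi_*=\alpha/N$. So (7) holds with $\xi=0$.

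In particular, this proves Theorem 1 of [1] with a sharp rate. It also closes a gap in the argument there: the estimate behind Lemma 2 of [1] depends on the amplitudes, which are chosen afterwards and vary with $N$.

## 4 Critical Bandwidth Theorem

We next compare fixed and free phases directly, with the same number of terms. In this section $\|\cdot\|$ is the $L^2$ norm. Let $\mathcal F_N(\Omega)$ be the union of the sets $\mathcal S(\varphi,\Omega)$ over all $\varphi\in\mathbb R^N$. The price of fixing the phases at $\varphi$ is
$$\Gamma_N(\varphi,\Omega)=\sup_{f\in\mathcal F_N(\Omega),\ \|f\|=1}\ \ \inf_{u\in\mathcal S(\varphi,\Omega)}\|f-u\|.$$

**Theorem 3.** *Let $\varphi_1,\dots,\varphi_N\in[0,\pi/2)$ be distinct, with $\varphi_1=0$. Then*
$$\Gamma_N(\varphi,\Omega)=O(1/N)+\begin{cases}1,&\Omega<2\pi,\\ 1/\sqrt2,&\Omega=2\pi,\\ 0,&\Omega>2\pi.\end{cases}$$

The family in [1] falls in the middle case for every $\alpha$. For the proof, we show that $K_\omega$ is close to $\mathcal P_{2N-1}$ and that the phases of its elements are governed by two Legendre coefficients.

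Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$ with positive leading coefficients. Write $\hat u_j=\langle u,P_j\rangle$ and $Jg(x)=\int_0^xg$. The classical integration formula reads
$$JP_j=\kappa_{j+1}P_{j+1}-\kappa_jP_{j-1},\qquad\kappa_j=\frac1{2\sqrt{4j^2-1}}\qquad(j\ge1). \tag{8}$$
If $g\perp\mathcal P_{n-1}$ with $n\ge1$, it follows that $Jg\perp\mathcal P_{n-2}$, that $Jg$ vanishes at $0$ and $1$, and that $\|Jg\|\le\|g\|/n$. Iterating, we get
$$J^ig(0)=J^ig(1)=0,\qquad\|J^ig\|\le\frac{(n-i)!}{n!}\|g\|\le\Big(\frac en\Big)^i\|g\|\qquad(1\le i\le n). \tag{9}$$

**Lemma 4.** *For $\omega\in[0,\Omega]^N$, every unit vector in either of the spaces $K_\omega$ and $\mathcal P_{2N-1}$ lies within $O(1/N)$ of the other space.*

*Proof.* Let $u\in K_\omega$ and $g\perp\mathcal P_{2N-1}$. Integration by parts gives
$$0=\Big\langle\prod_k(D^2+\omega_k^2)u,\ J^{2N}g\Big\rangle=\Big\langle u,\ \prod_k(1+\omega_k^2J^2)g\Big\rangle.$$
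Expanding the product and using (9), we find
$$|\langle u,g\rangle|\le\Big[\Big(1+\frac{e^2\Omega^2}{4N^2}\Big)^N-1\Big]\|u\|\|g\|=O(1/N)\,\|u\|\|g\|.$$
This proves one direction. The two spaces have equal dimension, so the orthogonal projections from each to the other have the same singular values. This proves the other direction. ∎

For $u\in K_\omega$, put $v_k=\prod_{j\ne k}(D^2+\omega_j^2)u$. With $W=J^{2N-1}P_{2N-1}$, $\kappa=\kappa_{2N-1}$ and $\psi_k=\varphi_k+\omega_k/2$, define
$$a_k=-\langle v_k',W\rangle,\qquad b_k=-\kappa^{-1}\langle v_k,W\rangle,\qquad h_k=a_k\sin\psi_k-\kappa\,\omega_kb_k\cos\psi_k.$$

**Lemma 5.** *Let $\omega\in[0,\Omega]^N$ and $u\in K_\omega$.*

*(a) We have $a_k=\hat u_{2N-1}+O(\|u\|/N)$ and $b_k=\hat u_{2N-2}+O(\|u\|/N)$.*

*(b) If $u$ has the form (2) and $\omega_k>0$, then $h_k=0$.*

*(c) If $\omega_k>0$, $a_k\ne0$ and $h_k=0$ for all $k$, then $u$ has the form (2).*

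*Proof.* Let $G_k=\prod_{j\ne k}(1+\omega_j^2J^2)$. Integration by parts gives
$$a_k=\langle u,G_kP_{2N-1}\rangle,\qquad \kappa b_k=-\langle u,G_kJP_{2N-1}\rangle.$$
By (9), $\|(G_k-1)P_{2N-1}\|=O(1/N)$ and $\|(G_k-1)JP_{2N-1}\|=O(1/N^2)$. Lemma 4 gives $\hat u_{2N}=O(\|u\|/N)$. Since $\kappa$ and $\kappa_{2N}$ are of exact order $1/N$, part (a) follows from (8).

Suppose $\omega_k>0$. Since $v_k''+\omega_k^2v_k=0$, we can write $v_k=c\sin(\omega_k(x-\frac12)+\chi)$. The function $W$ is a multiple of $(x(1-x))^{2N-1}$, so it is symmetric about $\frac12$. With $w=\int_0^1W(x)\cos\omega_k(x-\frac12)\,dx$, we get
$$a_k=-cw\,\omega_k\cos\chi,\qquad \kappa b_k=-cw\sin\chi,\qquad h_k=-cw\,\omega_k\sin(\psi_k-\chi).$$
If $u$ has the form (2), then $v_k$ is a multiple of $\sin(\omega_kx+\varphi_k)$, and we may take $\chi=\psi_k$. This proves (b).

Under the hypotheses of (c), the same formulas show that each $v_k$ is a nonzero multiple of $\sin(\omega_kx+\varphi_k)$. If $\omega_j=\omega_k$ for some $j\ne k$, then $v_j=v_k$, which is impossible for distinct phases. So the frequencies are distinct, and $u$ is a sum of sinusoids with these frequencies. Its $k$th term is proportional to $v_k$ and therefore has phase $\varphi_k$. ∎

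*Proof of Theorem 3.* We may assume that $N$ is large. Every element of $\mathcal F_N(\Omega)$ lies in some $K_\omega$, and $K_\omega\subset\mathcal F_N(\Omega)$ when the frequencies are positive and distinct. By Lemma 4, we may replace $\mathcal F_N(\Omega)$ by $\mathcal P_{2N-1}$ in the definition of $\Gamma_N$, at a cost of $O(1/N)$.

*Lower bounds.* Let $\Omega\le2\pi$, and let $u\in\mathcal S(\varphi,\Omega)$ have norm $1$. We may assume $\omega_1>0$, because otherwise the first term vanishes and can be given any frequency with zero amplitude. Lemma 5(b) gives
$$a_1\sin(\omega_1/2)=\kappa\,\omega_1b_1\cos(\omega_1/2). \tag{10}$$

If $\Omega<2\pi$, then $\omega_1/\sin(\omega_1/2)$ is bounded. Hence $a_1$ and $\hat u_{2N-1}$ are $O(1/N)$. Since $\mathcal S(\varphi,\Omega)$ is closed under scalar multiplication, its distance from $P_{2N-1}$ is $1-O(1/N^2)$. As $\Gamma_N\le1$, this settles the first case.

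Now let $\Omega=2\pi$. If $\omega_1\le\pi$, then again $a_1=O(1/N)$. If $\omega_1>\pi$, then (10) forces $a_1b_1\le0$. In both cases $\hat u_{2N-1}\hat u_{2N-2}\le C/N$. For $p=(P_{2N-1}+P_{2N-2})/\sqrt2$ this gives $\langle u,p\rangle^2\le\frac12+C/N$. So the distance from $p$ to $\mathcal S(\varphi,2\pi)$ is at least $1/\sqrt2-O(1/N)$.

*Upper bounds.* Let $\Omega\ge2\pi$ and $\eta=\min(\Omega/2-\pi,1)$. Let $H=H(\Omega)$ be a large constant. Consider $p\in\mathcal P_{2N-1}$ such that
$$\|p\|\le2,\qquad\hat p_{2N-1}\ge H/N,\qquad\text{and, if }\eta=0,\quad\hat p_{2N-2}\le-H/N. \tag{11}$$
The conditions $\pi/2\le\psi_k\le\pi+\eta$ define a box of frequency vectors inside $(0,\Omega]^N$. For $\omega$ in this box, let $u_\omega$ be the orthogonal projection of $p$ onto $K_\omega$. The associated numbers $h_k$ are continuous in $\omega$.

By Lemmas 4 and 5, $\|p-u_\omega\|=O(1/N)$ and $a_k\ge(H-C)/N>0$, with $C$ independent of $H$. On the face $\psi_k=\pi/2$ we have $h_k=a_k>0$. On the opposite face,
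$$h_k=-a_k\sin\eta+\kappa\,\omega_kb_k\cos\eta.$$
If $\eta>0$, this is negative for large $H$, because $\kappa b_k=O(1/N)$. If $\eta=0$, it is negative because $b_k\le-(H-C)/N$.

By the Poincaré-Miranda theorem, continuous functions $h_1,\dots,h_N$ with opposite signs on the corresponding opposite faces of a box have a common zero. At that zero, $u_\omega\in\mathcal S(\varphi,\Omega)$ by Lemma 5(c). Hence every $p$ satisfying (11) is within $O(1/N)$ of $\mathcal S(\varphi,\Omega)$.

If $\Omega>2\pi$, any unit vector of $\mathcal P_{2N-1}$ satisfies (11) after a possible change of sign and a perturbation of size $O(1/N)$. If $\Omega=2\pi$, first set to zero whichever of $\hat p_{2N-1}$ and $\hat p_{2N-2}$ is smaller in modulus. This costs at most $1/\sqrt2$, and the same two adjustments then give (11). ∎

## 5 Approximation Theorem for Layers with Shared Frequencies

In the two-layer network of [1, Theorem 2], all edges of a layer use the same frequencies and phases. Their functions thus lie in one space
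$$V(\omega)=\operatorname{span}\{\sin(\omega_kx+\varphi_k):1\le k\le N\}.$$
We say that a tuple of polynomials $(p_1,\dots,p_m)$ is *reproduced* if it is a uniform limit of tuples in $V(\omega)^m$, with $\omega$ varying in $[0,\Omega]^N$.

**Theorem 4.** *Let the phases and $d=2N-1-\mu$ be as in Theorem 2.*

*(a) A tuple $(p_1,\dots,p_m)$ is reproduced if and only if every $p_i$ has degree at most $d$ and*
$$\dim\operatorname{span}\{D^{2l}p_i:\ l\ge0,\ 1\le i\le m\}\le N. \tag{12}$$

*(b) Given integers $d_i\ge0$, every tuple with $\deg p_i\le d_i$ is reproduced if and only if*
$$d_i\le d\ \text{ for all } i,\qquad d_i+d_j\le2N-2\ \text{ for all } i\ne j.$$

The proof rests on finding the limits of the whole space $V(\omega)$ as $\omega\to0$. Such limits are analogous to the polynomial limits of exponential spaces studied by de Boor and Ron [13].

**Lemma 6.** *Let $U\subset\mathcal P_d$ be a $D^2$-invariant subspace of dimension $N$. There are positive frequency vectors $\omega^{(n)}\to0$ such that every $p\in U$ is a locally uniform limit on $\mathbb C$ of functions $u_n\in V(\omega^{(n)})$.*

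*Proof.* The nonzero elements of $U$ have exactly $N$ different degrees. Let $r$ be the largest, and let $p\in U$ have degree $r$. If a degree $j\ge2$ occurs, so does $j-2$. Thus $\lfloor r/2\rfloor+1$ of the degrees have the parity of $r$. By counting, the remaining ones are all the nonnegative integers of the other parity up to $2N-3-r$. Hence
$$U=\mathcal P_{2N-3-r}+\operatorname{span}\{D^{2l}p:l\ge0\}. \tag{13}$$
We use induction on $N$, for all choices of phases at once.

Suppose first that $r=d$, which includes the case $N=1$. Take the frequencies given by Lemma 2 for $p$. They are positive and distinct, so the spaces $V(\omega)$ have dimension $N$. Identify these spaces with subspaces of $\mathbb R^{2N}$ through their initial values.

By compactness of the Grassmannian, a subsequence converges to an $N$-dimensional subspace $U'$ of $K_0=\mathcal P_{2N-1}$. This subspace is $D^2$-invariant and contains $p$. By Theorem 2(a), it lies in $\mathcal P_d$. So (13) describes $U'$ as well, and $U'=U$.

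Suppose next that $r<d$. Then $r\le2N-3$, and $U$ contains the constants by (13). The space $\{g'(-x):g\in U\}$ is therefore $D^2$-invariant of dimension $N-1$. Its degrees are at most $d-2=2(N-1)-1-\mu$. Apply the induction hypothesis to it with the phases $\pi/2-\varphi_k$, $k<N$, whose multiplicities are at most $\mu$.

After replacing $x$ by $-x$, every $g'$ with $g\in U$ is a limit of combinations of $\cos(\omega_k^{(n)}x+\varphi_k)$, $k<N$. Integration gives $g=\lim(u_n+c_n)$, where $c_n$ is a constant and $u_n$ is a combination of $\sin(\omega_k^{(n)}x+\varphi_k)$, $k<N$. Replace $c_n$ by
$$c_n\,\frac{\sin(\omega_N^{(n)}x+\varphi_N)}{\sin\varphi_N}.$$
Choose $0<\omega_N^{(n)}<1/n$ so small that this changes the function by at most $1/n$ on $|x|\le n$, for each $g$ in a fixed basis of $U$. This completes the induction. ∎

*Proof of Theorem 4.* In (a), the degree bound is necessary by Theorem 2. Since $V(\omega)$ is $D^2$-invariant, each approximating tuple satisfies (12). Along a subsequence the tuples converge with all derivatives. Linear independence is an open condition, so the limit satisfies (12) too.

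Conversely, the span in (12) is a $D^2$-invariant subspace of $\mathcal P_d$. The operator $D^2$ is nilpotent on $\mathcal P_d$, and $\dim\mathcal P_d\ge N$. So the span extends to an invariant subspace of dimension $N$, to which Lemma 6 applies.

For (b), the case $m=1$ is Theorem 2(a). Otherwise, order the degrees so that $d_1\ge d_2\ge\cdots$. The span in (12) lies in $\mathcal P_{d_2}+\operatorname{span}\{D^{2l}p_1\}$, whose dimension is at most $\lceil(d_1+d_2)/2\rceil+1$. This value is attained by $p_1=x^{d_1}$ and $p_2=x^b$, where $b\in\{d_2,d_2-1\}$ has parity opposite to $d_1$ and $x^{-1}$ is read as $0$. It is at most $N$ exactly when $d_1+d_2\le2N-2$. ∎

## 6 Discussion

The results explain what linear spacing accomplishes. For polynomial degree and for the rates (7), its useful property is that no phase is repeated. If $q$ phases in $(0,\pi/2)$ are each used equally often, $N$ sinusoids act like polynomials of degree about $(2-1/q)N$.

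The loss in Theorem 3 is confined to the two highest Legendre coefficients, and two more terms remove it at every bandwidth. Indeed, $N+2$ linearly spaced phases reproduce $\mathcal P_{2N}$. By Lemma 4, they approximate every unit vector of $\mathcal F_N(\Omega)$ within $O(1/N)$.

Sharing the frequencies is more costly than fixing the phases. Two unrelated edges can both be guaranteed only degree $N-1$, which Lemma 6 attains with frequencies independent of the targets. If all outer edges carry the same function, as in Lorentz's form of the superposition theorem [14], distinct phases retain degree $2N-2$ in that layer.

These statements concern expressivity. The amplitudes in our constructions are not bounded, and we claim nothing about conditioning or training. Theorem 1 allows frequencies of either sign outside $[0,2\pi]$. Theorem 4 describes polynomial limits and leaves the sharp convergence rate for several edges open. The implementation in [8] also shifts the phases from one input to the next, so Theorem 4 bears only on edges with a common phase vector.

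## 7 Conclusion

On a single edge, distinct fixed phases lose almost nothing against free phases. The $2N$ real parameters match $2N$ generic conditions, and with bounded frequencies they reach one polynomial degree less than $3N$ free parameters do. For linearly spaced phases, the remaining worst-case loss vanishes asymptotically exactly when the bandwidth exceeds $2\pi$. Repeating phases and sharing frequencies lower the attainable degree by the exact amounts given in Theorems 2 and 4.
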